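\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}
\def\QED{\hspace*{\fill}$\blacksquare$}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\diag{\operatorname{diag}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf Distributed Value Function Approximation over State-Dependent Networks: Bias, Divergence and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what consensus-based temporal difference algorithms learn when the communication weights depend on the states the agents occupy. We study the two distributed GTD2($\lambda$) schemes of Stankovi\'c, Beko and Stankovi\'c: D1, which keeps the auxiliary variable private, and D2, which shares it. They fail in opposite ways. D2 stays stable but solves the Bellman equation of a different Markov chain. D1 keeps the correct equilibrium but can diverge from it. Neither failure needs function approximation or off-policy sampling. For two identical tabular on-policy agents, with i.i.d.\ weights arbitrarily close to a constant doubly stochastic matrix, D1 can diverge while D2 converges arbitrarily close to the negative of the value function. For on-policy learning with arbitrary features we find the exact amount of state dependence that can be tolerated. If the relative variation of the agents' influence across states is below
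\[
\eps_*=\sqrt{(1-\gamma^2)(1-\lambda^2\gamma^2)}\,\big/\,(1+\lambda\gamma^2),
\]
then D1 with separated time scales is exact and the bias of D2 is explicitly bounded. Above $\eps_*$ both conclusions fail on a two-state chain. In particular, eligibility traces reduce the tolerance. Finally, we give a one-time-scale algorithm that uses the messages of D1 and converges to its intended limit, off-policy, under any stationary ergodic dependence between network and data. No projection or tightness assumption is used.
\end{abstract}

\section{Introduction}

\emph{Consensus-based learning} is often intended for vehicles, robots and other mobile devices. For such agents the state determines both what is observed and who can hear about it. Radio links may work in one direction only, so the natural consensus matrices are \emph{row-stochastic}, and they vary with the positions of the agents.

\emph{Temporal difference} (TD) learning is sensitive to the weighting of its samples. With linear function approximation, a nonuniform weighting of states can make it diverge \cite{tvr,chelu}. The \emph{gradient-based} algorithm GTD2 \cite{gtd} is stable under every such weighting. Its versions with eligibility traces were analyzed in \cite{yu}, and almost sure convergence of such algorithms without projection is now known for a single agent \cite{lcz,mclz}.

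\emph{Distributed gradient TD learning} with several behavior policies was introduced in \cite{macua}. Stankovi\'c, Beko and Stankovi\'c \cite{sbs}, building on \cite{ky,sis}, allow traces and random row-stochastic matrices. They distinguish algorithms of type D1, which average only the parameter $\theta$, from those of type D2, which also average the auxiliary variable $w$. For identical agents the two types have the same limit. Their assumption (A6) requires the network to be independent of the agents' Markov processes. Later analyses treat doubly stochastic weights \cite{wai}, prescribed sequences of row-stochastic weights \cite{lgl}, and tracking schemes on digraphs \cite{yzl}. In \cite{lof} the links depend on the current estimates, with doubly stochastic weights. The work closest to ours is that of Morral, Bianchi and Fort \cite{mbf}, whose mean field already accounts for correlation between a gossip matrix and the simultaneous observation. Their observations depend on the past only through the current estimate, which excludes Markov trajectories, and they assume bounded iterates and a Lyapunov function. We know of no earlier result that says what distributed TD algorithms learn, or when they are stable, once (A6) is dropped.

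This paper answers both questions. The share of an update that survives in the consensus is decided by \emph{later} communications. Hence it depends on the state \emph{at which the transition ends}, and this changes the apparent transition probabilities. In D2 both variables see the changed chain, which gives bias. In D1 the variable $\theta$ sees the changed chain and $w$ sees the true one, which can give instability (Theorem~\ref{th:ode}). Our main results are the exact threshold for both effects (Theorem~\ref{th:sharp}) and their occurrence for tabular on-policy agents under arbitrarily weak dependence (Theorem~\ref{th:tab}). Theorem~\ref{th:fix} removes both effects without additional communication.

Section~\ref{sec:prob} gives the model and the algorithms. Section~\ref{sec:conv} contains three lemmas, followed by the four theorems. Section~\ref{sec:disc} discusses network design and the limits of the results.

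\section{Gradient Based Temporal Difference Algorithms on State-Dependent Networks}\label{sec:prob}

\subsection{Problem Formulation}

There are $N$ agents moving in a set $\mathcal S$ of $M$ states. Agent $i$ follows a Markov chain $\{S_i(n)\}$ with transition matrix $P^{(i)}$. Given the trajectory, its rewards $R_i(n+1)$ are independent, and their law depends only on the transition $(s,s')$ and has finite mean $r(s,s')$. The processes of different agents are independent.

The target policy has transition matrix $P$ and value function $v_\pi=(I-P\Gamma)^{-1}r_\pi$, where $r_\pi(s)=\sum_{s'}P_{ss'}r(s,s')$ and $\Gamma=\diag\{\gamma(s)\}$, $\gamma(s)\in[0,1]$. It is approximated by $\Phi\theta$, where $\Phi$ has rows $\phi(s)^T$, $\phi(s)\in\mathbb R^p$.

\medskip\noindent
(A1) $I-P\Gamma$ is nonsingular and $\Phi$ has rank $p$. Each $P^{(i)}$ is irreducible and aperiodic, and $P^{(i)}_{ss'}=0$ implies $P_{ss'}=0$.
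\medskip

Let $\xi_i$ be the invariant distribution of $P^{(i)}$ and $\Xi_i=\diag\{\xi_i\}$. Let $\rho_i(n)$ be the ratio $P_{ss'}/P^{(i)}_{ss'}$ at $(s,s')=(S_i(n),S_i(n+1))$. For $\lambda_i(s)\in[0,1]$ the eligibility traces are
\[
e_i(n)=\lambda_i(S_i(n))\gamma(S_i(n))\rho_i(n-1)e_i(n-1)+\phi(S_i(n)).
\]
Throughout, states, rewards and traces are taken in their stationary versions, indexed by $n\in\mathbb Z$. The consensus matrices $A(n)=[a_{ij}(n)]$ satisfy the following.

\medskip\noindent
(A2) $A(n)$ is row-stochastic with positive diagonal. The matrices, states and rewards are jointly stationary and ergodic. The digraph of pairs $(j,i)$ for which $a_{ij}(0)>0$ with positive probability is strongly connected.

\medskip\noindent
(A3) $A(n)=\mathsf A(S_1(n+1),\dots,S_N(n+1),\zeta(n))$, where $\{\zeta(n)\}$ is i.i.d.\ and independent of the states and rewards.
\medskip

Thus the exchange that follows a transition may depend on where the agents are at that moment.

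\subsection{Definition of the Algorithms}

Put
\begin{gather*}
G_i(n)=\rho_i(n)e_i(n)\big[\gamma(S_i(n+1))\phi(S_i(n+1))-\phi(S_i(n))\big]^T,\\
b_i(n)=\rho_i(n)R_i(n+1)e_i(n),\qquad H_i(n)=\phi(S_i(n))\phi(S_i(n))^T,
\end{gather*}
and let $G_i,b_i,H_i$ be their means. The local step of \cite{sbs} is
\begin{equation}\label{local}
\begin{aligned}
\theta_i'(n)&=\theta_i(n)-\alpha(n)\,q\,G_i(n)^Tw_i(n),\\
w_i'(n)&=w_i(n)+\alpha(n)[G_i(n)\theta_i(n)+b_i(n)-H_i(n)w_i(n)].
\end{aligned}
\end{equation}
We give all agents the same coefficient $q>0$. It is the ratio of the two step sizes, so small $q$ means separated time scales. Both algorithms then set
\begin{equation}\label{cons}
\theta_i(n+1)=\sum_j a_{ij}(n)\theta_j'(n).
\end{equation}
In D1-GTD2($\lambda$), or D1 for short, $w_i(n+1)=w_i'(n)$. In D2-GTD2($\lambda$), or D2, $w_i(n+1)=\sum_ja_{ij}(n)w_j'(n)$. For an independent network, D1 minimizes a weighted sum of the projected Bellman errors $J_i(\theta)=(G_i\theta+b_i)^TH_i^{-1}(G_i\theta+b_i)$ \cite{sbs}.

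We add a third algorithm, D3, in which no sample enters a communicated variable directly. Agent $i$ keeps a private copy $\vartheta_i$ of the parameter and a private multiplier $y_i$. With all variables on the right taken at time $n$,
\begin{equation}\label{d3}
\begin{aligned}
\vartheta_i(n+1)&=\vartheta_i-\alpha(n)[qG_i(n)^Tw_i+y_i+\vartheta_i-\theta_i],\\
w_i(n+1)&=w_i+\alpha(n)[G_i(n)\vartheta_i+b_i(n)-H_i(n)w_i],\\
y_i(n+1)&=y_i+\alpha(n)[\vartheta_i-\theta_i],\\
\theta_i'(n)&=\theta_i+\alpha(n)[y_i+\vartheta_i-\theta_i].
\end{aligned}
\end{equation}
This is followed by (\ref{cons}). Local copies with multipliers are the standard augmented Lagrangian treatment of a consensus constraint \cite{boyd}; see \cite{leehu} for primal-dual distributed TD. Here they serve to separate the data from the network.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}

\subsubsection{Properties of the Traces}

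Let $\Lambda_i=\diag\{\lambda_i(s)\}$. By (A1), $P\Gamma\Lambda_i$ has spectral radius less than one. Expanding the trace recursion into a series shows that $e_i(n)$ is integrable and that $E\{e_i(n);S_i(n)=s\}$ is column $s$ of $Z_i=\Phi^T\Xi_i(I-P\Gamma\Lambda_i)^{-1}$.

For a positive function $h$ on $\mathcal S$ define the \emph{tilted chain} and its rewards by
\[
P^h_{ss'}=\frac{P_{ss'}h(s')}{(Ph)(s)},\qquad r^h(s)=\sum_{s'}P^h_{ss'}r(s,s').
\]
Conditioning on the history up to time $n$ gives
\begin{equation}\label{tilt}
E\{h(S_i(n+1))[G_i(n)\theta+b_i(n)]\}=Z_i\diag\{Ph\}\,(r^h+P^h\Gamma\Phi\theta-\Phi\theta).
\end{equation}
Nonsingularity of $I-P\Gamma$ means that a state with $\gamma(s)<1$ can be reached from everywhere. Since $P^h$ and $P$ have the same support, $v^h=(I-P^h\Gamma)^{-1}r^h$ is well defined.

By the \emph{on-policy case} we mean $P^{(i)}=P$, $\gamma(s)=\gamma\in(0,1)$ and $\lambda_i(s)=\lambda\in[0,1]$ for all $i$ and $s$. We then drop the index $i$ and write
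\begin{equation}\label{star}
\beta=\lambda\gamma,\qquad c_\gamma=1-\gamma^2,\qquad c_\beta=1-\beta^2,\qquad \eps_*=\frac{\sqrt{c_\gamma c_\beta}}{1+\gamma\beta}.
\end{equation}
A function $f$ on $\mathcal S$ is identified with the random variable $f(S(0))$, and $\|\cdot\|$ is the $L^2$ norm. Set
\[
e_f=\sum_{k\ge0}\beta^kf(S(-k)),\qquad d_f=f(S(0))-\gamma f(S(1)).
\]
The next lemma produces the threshold. Part a) is a bound of Kantorovich type (cf.\ \cite{gus}). Part b) compares the trace of one function with the temporal difference of another, and it holds with the same constant.

\begin{lemma}\label{lem:trace}
In the on-policy case:

a) $2(1+\gamma\beta)E\{e_fd_f\}\ge\|d_f\|^2+c_\gamma c_\beta\|e_f\|^2$ for every $f$.

b) If $E\{e_fd_f\}=E\{fg\}$ and $E\{e_gd_f\}=\|g\|^2$, then $\eps_*\|e_g\|\,\|d_f\|\le\|g\|^2$.
\end{lemma}

{\bf Proof:} For a frequency $\omega$ let
\[
\kappa=(1-\gamma e^{\ii\omega})(1-\beta e^{-\ii\omega}),\qquad \nu=|1-\beta e^{-\ii\omega}|^2 .
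\]
Then $\kappa_R=\Re\kappa=1+\gamma\beta-(\gamma+\beta)\cos\omega>0$ and $\Im\kappa=-(\gamma-\beta)\sin\omega$. Expansion gives
\begin{align}
|\kappa|^2&=2(1+\gamma\beta)\kappa_R-c_\gamma c_\beta-4\gamma\beta\sin^2\omega,\label{id1}\\
(\gamma+\beta)\nu&=(\gamma-\beta)c_\beta+2\beta\kappa_R.\label{id2}
\end{align}
The time shifts of $(e_f,e_g)$ form a stationary sequence with a nonnegative definite $2\times2$ spectral measure. We integrate Hermitian forms in $(x,y)\in\mathbb C^2$ against this measure; nonnegative forms have nonnegative integrals. The filter $1-\beta e^{-\ii\omega}$ takes $e_f$ to $f$ and $e_g$ to $g$, and the filter $\kappa$ takes $e_f$ to $d_f$. Therefore the forms
\[
|x|^2,\quad |y|^2,\quad |\kappa x|^2,\quad \kappa_R|x|^2,\quad \Re(\kappa x\bar y),\quad \nu|y|^2,\quad \nu\Re(x\bar y)
\]
integrate, respectively, to
\[
\|e_f\|^2,\quad\|e_g\|^2,\quad\|d_f\|^2,\quad E\{e_fd_f\},\quad E\{e_gd_f\},\quad\|g\|^2,\quad E\{fg\}.
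\]
Part a) now follows from (\ref{id1}).

If $\beta=\gamma$, then $\kappa=\nu$, and the hypotheses of b) read $\|f\|^2=E\{fg\}=\|g\|^2$. So $g=f$, and b) follows from a) and the arithmetic-geometric mean inequality.

Let $\beta<\gamma$. By hypothesis, the forms
\[
Q_1=\kappa_R|x|^2-\nu\Re(x\bar y),\qquad Q_2=\nu|y|^2-\Re(\kappa x\bar y)
\]
integrate to zero. With $\chi=1-\gamma\beta$, define
\[
Q=2(1+\gamma\beta)\nu|y|^2-c_\beta\chi|y|^2-\frac{c_\gamma}{\chi}|\kappa x|^2+\frac{2c_\gamma}{\gamma-\beta}\big[(\gamma+\beta)Q_1+2\beta Q_2\big].
\]
Put $\tau=c_\beta+4\beta\kappa_R/(\gamma-\beta)$. Using (\ref{id1}), (\ref{id2}) and $\chi(\gamma+\beta)=(1+\gamma\beta)(\gamma-\beta)+2\beta c_\gamma$, we obtain
\[
Q=\chi\tau|y|^2+\frac{c_\gamma}{\chi}\big(c_\gamma\tau+4\gamma\beta\sin^2\omega\big)|x|^2-2c_\gamma\Re\big[(\tau-2\ii\beta\sin\omega)x\bar y\big].
\]
The diagonal coefficients are positive. The determinant equals $4\beta c_\gamma(\gamma\tau-\beta c_\gamma)\sin^2\omega$, which is nonnegative because $\tau\ge c_\beta\ge c_\gamma$ and $\gamma\ge\beta$. Hence $Q\ge0$, and integration gives
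\[
2(1+\gamma\beta)\|g\|^2\ge c_\beta\chi\|e_g\|^2+\frac{c_\gamma}{\chi}\|d_f\|^2\ge2\sqrt{c_\gamma c_\beta}\,\|e_g\|\,\|d_f\|.
\]
This is b). \QED

\subsubsection{Consensus Part}

\begin{lemma}\label{lem:cons}
Under (A1) and (A2), $A(n)\cdots A(k)\to\one\psi(k)^T$ with probability one (w.p.1) as $n\to\infty$. The stochastic vectors $\psi(k)$ are positive and satisfy $\psi(k)^T=\psi(k+1)^TA(k)$. If (A3) also holds, there are positive functions $h_i$ on $\mathcal S$ such that
\begin{equation}\label{hi}
E\{\psi_i(n)\mid S_i(k),R_i(k),\ k\le n+1\}=h_i(S_i(n+1)).
\end{equation}
\end{lemma}

{\bf Proof:} The first part is the classical construction of an absolute probability sequence (cf.\ \cite{touri}). Every arc is active infinitely often and the diagonals are positive, so the products are eventually positive. Hence, for some $L$ and $\delta>0$, all entries of $A(L-1)\cdots A(0)$ exceed $\delta$ with positive probability. By ergodicity this happens in infinitely many disjoint windows. Left multiplication by a stochastic matrix keeps each column within its previous range, and each such window shrinks that range by a factor at most $1-\delta$. This proves convergence and the recursion. Positivity follows from $\psi(k)^T=\psi(n+1)^TA(n)\cdots A(k)$ with $n$ large.

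Under (A3), $\psi(n)$ is a function of the states from time $n+1$ on and of $\zeta(n),\zeta(n+1),\dots$. Its conditional mean given all agents' histories up to $n+1$ is thus a function of $S_1(n+1),\dots,S_N(n+1)$. The states of the other agents are independent of the history of agent $i$, and averaging over them gives (\ref{hi}). \QED

\medskip
We call $h_i$ the \emph{influence function} of agent $i$. We write $\bar\psi_i=E\{\psi_i(0)\}$, and from now on $h=\sum_ih_i$. The \emph{imbalance} of the network is
\[
\eps=\frac{\max h-\min h}{\max h+\min h}\in[0,1).
\]
For an independent network, $h_i\equiv\bar\psi_i$ and $\eps=0$.

Our examples use a constant $a\in(0,1)$ and positive stochastic vectors $\varpi(n)$ depending on the states at time $n+1$. The matrices and the resulting vectors $\psi(n)$ are
\begin{equation}\label{net}
A(n)=(1-a)I+a\one\varpi(n)^T,\qquad \psi(n)=a\sum_{k\ge0}(1-a)^k\varpi(n+k).
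\end{equation}
The second formula follows from the recursion for $\psi$. These matrices are nonsingular and satisfy (A2) and (A3).

\subsubsection{Global Model}

Let $X(n)$ list the $N$ copies of the shared variables, followed by all private variables. Each algorithm has the form
\begin{equation}\label{glob}
X(n+1)=C(n)\big[X(n)+\alpha(n)(B(n)X(n)+c(n))\big],
\end{equation}
where $C(n)=\diag\{A(n)\otimes I,I\}$ and $B(n),c(n)$ are stationary and integrable. Define $U=\diag\{\one\otimes I,I\}$ and $\Pi(n)=\diag\{\psi(n)^T\otimes I,I\}$. Then
\[
C(n)U=U,\qquad\Pi(n)U=I,\qquad\Pi(n+1)C(n)=\Pi(n),
\]
and $C(n)$, $U$, $\Pi(n)$ have norm one in the infinity norm $|\cdot|$. The \emph{mean ODE} is
\begin{equation}\label{ode}
\dot x=\bar Bx+\bar c,\qquad\bar B=E\{\Pi(0)B(0)\}U,\qquad\bar c=E\{\Pi(0)c(0)\}.
\end{equation}

We say that an algorithm \emph{converges} to $\bar x$ if both of the following hold for every $X(0)$:
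\begin{itemize}
\item for $\alpha(n)=\alpha/(n+1)$ and any $\alpha>0$, $X(n)\to U\bar x$ w.p.1;
\item for $\alpha(n)=\alpha$ and any $\delta>0$, $\lim_{\alpha\to0}\limsup_n\Pr\{|X(n)-U\bar x|>\delta\}=0$.
\end{itemize}
We say that it \emph{diverges} if (\ref{ode}) has exponentially growing solutions and, for $\alpha(n)=\alpha/(n+1)$ with any sufficiently small $\alpha$, $|X(n)|\to\infty$ w.p.1 for Lebesgue almost every $X(0)$.

The following lemma adapts ergodic averaging of linear recursions \cite{kour,gw} to the weights $\Pi(n)$, which depend on the future.

\begin{lemma}\label{lem:avg}
Let (A1) and (A2) hold.

a) For $\alpha(n)=\alpha\to0$ and each $T>0$, $X(\lfloor T/\alpha\rfloor)\to Ux(T)$ w.p.1, where $x$ solves (\ref{ode}) with $x(0)=\Pi(0)X(0)$.

b) If $\bar B$ is Hurwitz, the algorithm converges to $-\bar B^{-1}\bar c$.

c) If $\bar B$ has an eigenvalue with positive real part, $B(n)$ is bounded and $A(n)$ is nonsingular, the algorithm diverges.
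\end{lemma}

{\bf Proof:} \emph{Part 1.} Fix $T>0$. For constant steps, a \emph{block} is $[k,m]=[0,\lfloor T/\alpha\rfloor]$, and we let $\alpha\to0$. For decreasing steps, it is $[k,m]$ with $m=\lfloor ke^{T/\alpha}\rfloor$, and we let $k\to\infty$. The symbol $o(1)$ denotes a quantity tending to zero w.p.1, uniformly over the block and over $X(k)$. Put $t(n)=\sum_{j=k}^{n-1}\alpha(j)$, so that $t(m)=T+o(1)$. For any integrable stationary functional $Y(j)$ of the underlying process, the ergodic theorem and summation by parts give
\begin{equation}\label{erg}
\sum_{j=k}^{n-1}\alpha(j)Y(j)=t(n)E\{Y(0)\}+o(1).
\end{equation}
In particular, each single term is $o(1)$.

Let $\ell(j)=|B(j)|+|c(j)|$. Then
\begin{equation}\label{grow}
1+|X(j+1)|\le(1+\alpha(j)\ell(j))(1+|X(j)|).
\end{equation}
So $1+|X(n)|=O(\varrho)$ on the block, where $\varrho=1+|X(k)|$.

Let $\Delta(n,j)=|C(n-1)\cdots C(j)-U\Pi(j)|\le2$. This is nonincreasing in $n$, nondecreasing in $j\le n$, and tends to zero as $n\to\infty$. For each $L$, separate the last $L$ terms and apply (\ref{erg}) to get
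\[
\sum_{j=k}^{n-1}\alpha(j)\Delta(n,j)(1+\ell(j))\le T\,E\{\Delta(L,0)(1+\ell(0))\}+o(1).
\]
Letting $L\to\infty$ shows that the left side is $o(1)$. By monotonicity, $t(n)\Delta(n,k)=o(1)$ as well. Iterating (\ref{glob}), we find that the disagreement $D(n)=X(n)-U\Pi(n)X(n)$ satisfies
\[
|D(n)|\le\Delta(n,k)|X(k)|+o(1)\varrho .
\]
Splitting the block at $t(n)=\delta$ and letting $\delta\to0$ gives $\sum_n\alpha(n)|B(n)||D(n)|=o(1)\varrho$.

The vector $z(n)=\Pi(n)X(n)$ obeys
\[
z(n+1)=z(n)+\alpha(n)\Pi(n)[B(n)Uz(n)+c(n)+B(n)D(n)].
\]
On an interval of $t$-length $\delta$ it moves by at most $(O(\delta)+o(1))\varrho$. Freeze $z$ on such intervals, apply (\ref{erg}) to $\Pi BU$ and $\Pi c$, and let $\delta\to0$. The result is
\[
z(n)=z(k)+\sum_{j=k}^{n-1}\alpha(j)(\bar Bz(j)+\bar c)+o(1)\varrho .
\]
By Gronwall's inequality, for the solution of (\ref{ode}) with $x(0)=\Pi(k)X(k)$,
\begin{equation}\label{track}
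|X(n)-Ux(t(n))|\le\Delta(n,k)|X(k)|+o(1)\varrho,\qquad\Delta(m,k)=o(1).
\end{equation}
This proves a).

\emph{Part 2.} Translate $X$ so that $\bar c=0$, and choose $T$ with $|e^{T\bar B}|\le1/4$. By (\ref{track}), a block acts as $X\mapsto\mathsf MX+\mathsf u$ with $|\mathsf M|\le1/4+o(1)$ and $\mathsf u=o(1)$. For decreasing steps, $X$ therefore tends to zero at the ends of consecutive blocks, and by (\ref{track}) also inside them.

For constant steps, let $Y=\log\max(1,4|\mathsf M|)+\log(1+|\mathsf u|)$. Then $Y\to0$ w.p.1. Also $Y\le\log4+2\alpha\sum_{j<m}\ell(j)$, which is uniformly integrable, so $E\{Y\}\to0$. Let $Y_1,Y_2,\dots$ be the values of $Y$ for consecutive blocks of length $m$ counted backwards from $n$. By the maximal ergodic inequality, outside an event of probability at most $E\{Y\}/\delta$ we have $Y_1+\dots+Y_l\le\delta l$ for all $l$. In that case, with $L=\lfloor n/m\rfloor$,
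\[
|X(n)|\le\sum_{l\ge1}4^{1-l}e^{\delta l}(e^{\delta l}-1)+4^{-L}e^{\delta L}\max_{0\le j<m}|X(j)|.
\]
For small $\delta$ the series is $O(\delta)$, and the last term vanishes as $n\to\infty$. This proves b).

\emph{Part 3.} Let $V_+$ and $V_-$ be the spectral subspaces of $\bar B$ for eigenvalues with positive and nonpositive real part. For large $T$ there is $\Theta\ge4$ such that $|e^{T\bar B}v|\ge\Theta|v|$ on $V_+$ and $|e^{T\bar B}v|\le\Theta|v|/2$ on $V_-$. At the ends $k_l$ of consecutive blocks write $X=UX_++X_-$, where $X_+$ is the $V_+$ component of $\Pi(k_l)X$. For the homogeneous recursion, (\ref{track}) shows that one block produces
\[
|X_+'|\ge\Theta|X_+|-o(1)|X|,\qquad|X_-'|\le\tfrac12\Theta|X_-|+o(1)|X|.
\]
From some block on, the cone $|X_-|\le|X_+|$ is therefore invariant, and inside it $|X_+|$ at least doubles in every block.

For small $\alpha$ every step of (\ref{glob}) is invertible. So w.p.1 there is a homogeneous solution $W(n)$, $n\ge0$, with $\liminf_l2^{-l}|W(k_l)|>0$. For any solution $X$, the set of real $s$ with $|X(k_l)+sW(k_l)|\le l$ has length at most $2l/|W(k_l)|$. These lengths are summable, so $|X(k_l)+sW(k_l)|\to\infty$ for almost every $s$. By Fubini's theorem, for almost every $X(0)$ we have $|X(k_l)|\to\infty$ w.p.1. Finally, (\ref{grow}) gives $1+|X(k_{l+1})|=O(1+|X(n)|)$ for $k_l\le n\le k_{l+1}$. Hence $|X(n)|\to\infty$. \QED

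\subsection{Convergence Proofs}

Let $\tilde G_i,\tilde b_i,\tilde H_i$ be the means of $G_i(n),b_i(n),H_i(n)$ after multiplication by $h_i(S_i(n+1))$. Let $\tilde G,\tilde b,\tilde H$ be their sums over $i$. When we name the limit of an algorithm, we give its $\theta$ component.

\begin{theorem}\label{th:ode}
Let (A1)--(A3) hold.

a) The mean ODE of D2 is
\[
\dot\theta=-q\tilde G^Tw,\qquad\dot w=\tilde G\theta+\tilde b-\tilde Hw .
\]
If $\tilde G$ is nonsingular, D2 converges to $\tilde\theta=-\tilde G^{-1}\tilde b$ for every $q>0$. If $\Phi=I$ and the agents have the same $P^{(i)}$ and $\lambda_i$, then $\tilde G$ is nonsingular and $\tilde\theta=v^h$, whatever the trace parameters.

b) The mean ODE of D1 is
\begin{equation}\label{oded1}
\dot\theta=-q\sum_i\tilde G_i^Tw_i,\qquad\dot w_i=G_i\theta+b_i-H_iw_i .
\end{equation}
Suppose $G_i\theta^*+b_i=0$ for all $i$, as happens when $v_\pi=\Phi\theta^*$. Then $(\theta^*,0,\dots,0)$ is an equilibrium for every network. If all eigenvalues of $K=\sum_i\tilde G_i^TH_i^{-1}G_i$ have positive real part, D1 converges to $\theta^*$ for all sufficiently small $q$.
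\end{theorem}

{\bf Proof:} In (\ref{ode}), the increments of the shared variables of agent $i$ are multiplied by $\psi_i(n)$, and those of its private variables are not. The coefficients $G_i(n),b_i(n),H_i(n)$ are functions of its own history up to time $n+1$. Thus (\ref{hi}) gives both ODEs.

In a), $\tilde H$ is positive definite because $h_i>0$. Along the homogeneous ODE, $\theta^T\theta+qw^Tw$ has derivative $-2qw^T\tilde Hw$, and $w\equiv0$ forces $\tilde G\theta=0$. By LaSalle's principle the matrix of the ODE is Hurwitz, and Lemma~\ref{lem:avg} applies. The tabular statement follows from (\ref{tilt}), since $Z_i$ is then nonsingular and the same for all $i$.

In b), at $q=0$ the matrix of (\ref{oded1}) has the eigenvalues of the $-H_i$ and a semisimple eigenvalue $0$ of multiplicity $p$. The right null vectors are $(\theta,H_1^{-1}G_1\theta,\dots,H_N^{-1}G_N\theta)$, and the left null vectors read off $\theta$. By first-order perturbation of a semisimple eigenvalue \cite[Ch.~II]{kato}, these $p$ eigenvalues become $-q\mu+o(q)$, where $\mu$ runs over the spectrum of $K$. Lemma~\ref{lem:avg} completes the proof. \QED

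\begin{remark}\label{rem:indep}
If each $h_i$ is constant, then $\tilde G_i=\bar\psi_iG_i$, and the Lyapunov function $\theta^T\theta+q\sum_i\bar\psi_iw_i^Tw_i$ of \cite{sbs} works for every $q$. It relies on the same matrix appearing in both equations of (\ref{oded1}). State dependence destroys this cancellation.
\end{remark}

In the on-policy case, Lemma~\ref{lem:trace}a shows that $\theta^TG\theta<0$ for $\theta\neq0$. Let $\theta^*=-G^{-1}b$ be the TD($\lambda$) solution, which each agent would learn alone. Let $\delta^*=r(S(0),S(1))-d_{\Phi\theta^*}$ be its temporal difference.

\begin{theorem}\label{th:sharp}
Let (A1)--(A3) hold in the on-policy case, and let $\eps_*$ be given by (\ref{star}).

a) Let $\eps<\eps_*$. Then D1 converges to $\theta^*$ for all sufficiently small $q$. For every $q$, D2 converges to a point $\tilde\theta$ satisfying
\begin{equation}\label{bias}
\|\Phi(\tilde\theta-\theta^*)\|\le\frac{2(1+\beta)}{1+\gamma\beta}\,\frac{\eps}{\eps_*^2-\eps^2}\,\|\delta^*\| .
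\end{equation}

b) For every $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $\eps'\in(\eps_*,1)$ there are a two-state chain with one feature and $r\equiv1$, a number $N$, and a family of networks with imbalance at most $\eps'$, such that the limits of D2 are unbounded over the family and, on one of its networks, D1 diverges for every $q>0$.
\end{theorem}

{\bf Proof:} \emph{Part 1.} Write $h(S(1))=h_0(1+\hat h)$, where $h_0=(\max h+\min h)/2$ and $|\hat h|\le\eps$. Given $\theta\ne0$, put $u=-H^{-1}G\theta\neq0$, $f=\Phi\theta$ and $g=\Phi u$. For any $f'=\Phi u'$,
\[
E\{e_{f'}d_f\}=-u'^TG\theta=u'^THu=E\{f'g\}.
\]
Taking $f'=f$ and $f'=g$ gives the hypotheses of Lemma~\ref{lem:trace}b. Therefore
\begin{align*}
\theta^TK\theta&=-u^T\tilde G\theta=h_0E\{(1+\hat h)e_gd_f\}\\
&\ge h_0\big(\|g\|^2-\eps\|e_g\|\,\|d_f\|\big)\ge h_0(1-\eps/\eps_*)\|g\|^2>0 .
\end{align*}
Theorem~\ref{th:ode}b now gives the claim for D1.

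For D2, use Lemma~\ref{lem:trace}a together with
\[
\eps\|e_f\|\,\|d_f\|\le\frac{\|d_f\|^2}{2(1+\gamma\beta)}+\frac{(1+\gamma\beta)\eps^2}{2}\|e_f\|^2 .
\]
They give
\begin{equation}\label{coer}
-\theta^T\tilde G\theta/h_0=E\{(1+\hat h)e_fd_f\}\ge\tfrac12(1+\gamma\beta)(\eps_*^2-\eps^2)\|e_f\|^2 .
\end{equation}
The trace recursion implies $\|f\|\le(1+\beta)\|e_f\|$. So $\tilde G$ is nonsingular and D2 converges.

Now take $f=\Phi(\tilde\theta-\theta^*)$. The equations for $\tilde\theta$ and $\theta^*$ imply $E\{(1+\hat h)e_f(\delta^*-d_f)\}=0$ and $E\{e_f\delta^*\}=0$. Hence
\[
E\{(1+\hat h)e_fd_f\}=E\{\hat he_f\delta^*\}\le\eps\|e_f\|\,\|\delta^*\|.
\]
Comparison with (\ref{coer}) yields (\ref{bias}).

\emph{Part 2.} Let $\mathcal S=\{-1,1\}$, and let the chain stay in place with probability $\eta\in(0,1/2)$. We first realize $h(s)=1+\eps s$ for every $\eps\in[0,\eps']$. In (\ref{net}) take
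\[
\varpi_i(n)=\frac{1+\upsilon S_i(n+1)}{\sum_j(1+\upsilon S_j(n+1))},\qquad0\le\upsilon<1 .
\]
By symmetry, $N\,E\{\varpi_i(n)\mid S_i(n+1)=s\}=1+\upsilon_Ns$. Here $\upsilon_N$ is continuous in $\upsilon$, vanishes at $\upsilon=0$, and tends to $\upsilon$ as $N\to\infty$. Summing the series in (\ref{net}) gives
\[
h(s)=1+\frac{a\upsilon_N}{1+(1-a)(1-2\eta)}\,s .
\]
Choose $a$ and $\upsilon$ close to one and $N$ large, so that $a\upsilon_N/(2-a)>\eps'$. Decreasing $\upsilon$ then produces every $\eps\in[0,\eps']$, for each $\eta$.

Let $m_\pm=(1\pm\gamma)(1\pm\beta)$, so that $\eps_*=2\sqrt{m_+m_-}/(m_++m_-)$. Take the feature
\[
\phi(s)=(1-\beta)\sqrt{m_+}+(1+\beta)\sqrt{m_-}\,s .
\]
By (\ref{tilt}), $\tilde G$ and $\tilde b$ are affine in $\eps$, with coefficients continuous at $\eta=0$. At $\eta=0$ the chain alternates, and with $s=S(0)$,
\[
e_\phi=\sqrt{m_+}+\sqrt{m_-}\,s,\qquad d_\phi=m_-\sqrt{m_+}+m_+\sqrt{m_-}\,s,\qquad h(S(1))=1-\eps s .
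\]
Thus $e_\phi d_\phi=c_0(\eps_*+s)$ with $c_0=\sqrt{m_+m_-}\,(m_++m_-)$, and
\[
\tilde G=c_0(\eps-\eps_*),\qquad\tilde b=\sqrt{m_+}-\eps\sqrt{m_-}>0 .
\]
Fix a small $\eta>0$. Then $\tilde b>0$ on $[0,\eps']$, and $\tilde G$ changes sign from negative to positive at some point of $(0,\eps')$. Near that point $\tilde\theta=-\tilde b/\tilde G$ is unbounded.

At $\eps=\eps'$ we have $\tilde G>0>G$. On the invariant subspace $w_1=\dots=w_N$, the characteristic polynomial of (\ref{oded1}) is $z^2+Hz+q\tilde GG$. It has a positive root for every $q>0$. On-policy traces are bounded, so Lemma~\ref{lem:avg}c applies. \QED

\begin{remark}
The threshold decreases in $\lambda$, from $\sqrt{1-\gamma^2}$ at $\lambda=0$ to $(1-\gamma^2)/(1+\gamma^2)$ at $\lambda=1$. For $\gamma=0.99$ and $\lambda=0$, $0.9$, $1$ it is about $0.141$, $0.034$, $0.010$. Long traces are a usual protection against a wrong state distribution, but here they make the worst case worse.
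\end{remark}

The last example used a specially chosen feature. The next one uses a lookup table.

\begin{theorem}\label{th:tab}
Fix $\lambda\in[0,1]$ and $c>2$. For every $\gamma$ close enough to one there is an on-policy instance of (A1)--(A3) with $N=2$, $\Phi=I$ and imbalance $\eps=c\sqrt{1-\gamma^2}$, such that:

a) the matrices $A(n)$ are i.i.d., their mean is $\frac14\left[\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right]$, and each entry is within $\eps$ of its mean;

b) D1 diverges for every $q>0$;

c) D2 converges for every $q>0$ to $v^h$, and
\[
\lim_{\gamma\to1}\frac{\|v^h+v_\pi\|}{\|v_\pi\|}=\frac4{\sqrt{4+c^2}} .
\]
\end{theorem}

{\bf Proof:} \emph{Part 1.} We construct a walk on a ring whose small drift is reversed by the network. Put $t=\sqrt{1-\gamma^2}$ and $j=\lceil2/(ct)\rceil$. Choose $m\equiv1\pmod{2j}$ within $2j$ of $4\pi/(ct^2)$, and let $\omega=2\pi/m$. As $\gamma\to1$,
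\begin{equation}\label{asy}
1-\gamma\sim t^2/2,\qquad\omega\sim ct^2/2,\qquad j\omega\sim t,\qquad\eps=ct .
\end{equation}
The states are $(x,\sigma)\in\mathbb Z_m\times\{-1,1\}$. A transition draws $\sigma'$ uniformly, moves to $(x+1+j\sigma',\sigma')$, and pays $\cos\omega x$. The matrix $P$ is doubly stochastic. It is irreducible and aperiodic because $\gcd(2j,m)=1$.

Use (\ref{net}) with $a=1/2$ and
\[
\varpi_1(n)=\tfrac12-\eps[\sigma_1(n+1)-\sigma_2(n+1)],\qquad\varpi_2(n)=1-\varpi_1(n).
\]
These weights are positive once $\eps<1/4$. The signs are i.i.d., which gives a) and $h_i=(1-\eps\sigma)/2$. So $h=1-\eps\sigma$ and $Ph=\one$. By (\ref{tilt}), $H=I/M$, $G=-L/M$ and $\tilde G=-\tilde L/M$, where
\[
L=(I-\beta P)^{-1}(I-\gamma P),\qquad\tilde L=(I-\beta P)^{-1}(I-\gamma P^h).
\]

\emph{Part 2.} On the subspace $w_1=w_2=w$, after rescaling time, the homogeneous part of (\ref{oded1}) is $\dot\theta=q\tilde L^Tw$, $\dot w=-L\theta-w$. If $\tilde L^TL\theta=\mu\theta$ and $z\neq-1$ solves $z^2+z+q\mu=0$, then $(\theta,-L\theta/(1+z))$ is an eigenvector with eigenvalue $z$. A root with $\Re z>0$ exists exactly when $\Re\sqrt{1-4q\mu}>1$, that is, when
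\begin{equation}\label{unst}
q(\Im\mu)^2>\Re\mu .
\end{equation}
By Lemma~\ref{lem:avg}c, it suffices to find an eigenvalue $\mu$ with $\Re\mu<0$.

The matrices $P$, $P^h$ and their transposes commute with rotations of the ring. They therefore preserve the span of the orthonormal functions $e^{\ii\omega x}$ and $\sigma e^{\ii\omega x}$. Put $p_0=e^{\ii\omega}\cos j\omega$ and $p_1=\ii e^{\ii\omega}\sin j\omega$. In this basis,
\[
P=\begin{bmatrix}p_0&p_1\\0&0\end{bmatrix},\qquad
P^h=\begin{bmatrix}p_0-\eps p_1&p_1-\eps p_0\\0&0\end{bmatrix},
\]
and transposes act as conjugate transposes. Let $\ell=1-\gamma p_0$, $\tilde\ell=\ell+\gamma\eps p_1$ and $\ell_\beta=1-\beta p_0$. Then
\[
L=\begin{bmatrix}\ell/\ell_\beta&(\beta-\gamma)p_1/\ell_\beta\\0&1\end{bmatrix},\qquad
\tilde L=\begin{bmatrix}\tilde\ell/\ell_\beta&[(\beta-\gamma)p_1+\gamma\eps p_0]/\ell_\beta\\0&1\end{bmatrix}.
\]
By (\ref{asy}),
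\begin{equation}\label{ells}
\ell=t^2(1-\ii c/2+o(1)),\qquad\tilde\ell=t^2(1+\ii c/2+o(1)).
\end{equation}

If $\lambda<1$, then $\ell_\beta\to1-\lambda$ and the off-diagonal entries are $O(t)$. The block of $\tilde L^TL$ has trace $1+o(1)$ and determinant $\overline{\tilde\ell}\,\ell/|\ell_\beta|^2$. Its smaller eigenvalue is therefore
\[
\mu=\frac{t^4}{(1-\lambda)^2}\big[(1-\ii c/2)^2+o(1)\big].
\]
If $\lambda=1$, then $L=I$, and $\mu=\overline{\tilde\ell/\ell}$ is an eigenvalue. It tends to $(1-\ii c/2)^2/(1+c^2/4)$. In both cases $\Re\mu<0$ for $\gamma$ near one, because $c>2$. This proves b).

\emph{Part 3.} By Theorem~\ref{th:ode}a, D2 converges to $v^h$. We have $r^h=r_\pi=\Re e^{\ii\omega x}$, so $v_\pi=\Re(e^{\ii\omega x}/\ell)$ and $v^h=\Re(e^{\ii\omega x}/\tilde\ell)$. Hence $\|v^h+v_\pi\|/\|v_\pi\|=|\ell+\tilde\ell|/|\tilde\ell|$, and c) follows from (\ref{ells}). \QED

\begin{remark}
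Taking first $c$ large and then $\gamma$ near one makes both the fluctuation of the weights and the relative distance from $v^h$ to $-v_\pi$ arbitrarily small. Yet either agent alone converges to $v_\pi$. So do D1 and D2 if $\{A(n)\}$ is replaced by an independent copy (Remark~\ref{rem:indep}). The failure therefore cannot be seen in the law of the network alone.
\end{remark}

\begin{remark}
The restriction to small $q$ in Theorem~\ref{th:sharp}a is necessary. In the construction above take $m=3$ and the move $x\mapsto x+\sigma'$, with any $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $\eps\in(0,1/4)$. Then $p_0=-1/2$ and $p_1=\ii\sqrt3/2$, so the determinant $\overline{\tilde\ell}\,\ell/|\ell_\beta|^2$ is not real. Some $\mu$ is then nonreal, and by (\ref{unst}) D1 diverges for all large $q$.
\end{remark}

The last theorem does not use (A3). The network may depend on rewards and on entire histories, and the behavior policies may differ.

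\begin{theorem}\label{th:fix}
Let (A1) and (A2) hold, and let $\bigcap_i\ker G_i=\{0\}$. For every $q>0$, D3 converges to the unique minimizer of $\sum_i\bar\psi_iJ_i(\theta)$.
\end{theorem}

{\bf Proof:} The increment of the shared variable in (\ref{d3}) has deterministic coefficients. So only the means $\bar\psi_i>0$ enter (\ref{ode}), which becomes
\begin{align*}
\dot\theta&=\textstyle\sum_i\bar\psi_i(y_i+\vartheta_i-\theta),&
\dot\vartheta_i&=-qG_i^Tw_i-y_i-\vartheta_i+\theta,\\
\dot y_i&=\vartheta_i-\theta,&
\dot w_i&=G_i\vartheta_i+b_i-H_iw_i .
\end{align*}
For the homogeneous system take
\[
V=\tfrac12\theta^T\theta+\tfrac12\sum_i\bar\psi_i(\vartheta_i^T\vartheta_i+y_i^Ty_i+qw_i^Tw_i).
\]
The terms containing $y_i$ or $G_i$ cancel in $\dot V$, leaving
\[
\dot V=-\sum_i\bar\psi_i\big[(\vartheta_i-\theta)^T(\vartheta_i-\theta)+qw_i^TH_iw_i\big].
\]
If $\dot V\equiv0$, then $w_i\equiv0$ and $\vartheta_i\equiv\theta$. The equations for $w_i$ give $G_i\theta=0$ for all $i$, so $\theta=0$. The equations for $\vartheta_i$ then give $y_i=0$. By LaSalle's principle the matrix is Hurwitz, and Lemma~\ref{lem:avg}b applies.

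At the equilibrium, $\vartheta_i=\theta$, $w_i=H_i^{-1}(G_i\theta+b_i)$, $y_i=-qG_i^Tw_i$ and $\sum_i\bar\psi_iy_i=0$. Thus $\sum_i\bar\psi_iG_i^TH_i^{-1}(G_i\theta+b_i)=0$. This is the optimality condition for the strictly convex function $\sum_i\bar\psi_iJ_i$. \QED

\section{Discussion}\label{sec:disc}

\subsection{Network Design}

For independent networks, double stochasticity in the mean leaves the limit points unchanged \cite{mbf}. Theorem~\ref{th:tab} shows that it is insufficient under (A3). It does suffice that $E\{\mathsf A(s_1,\dots,s_N,\zeta)\}$ be doubly stochastic for \emph{every} configuration of states. Indeed, $\psi(k)^T=\lim_nN^{-1}\one^TA(n)\cdots A(k)$ then has conditional mean $\one^T/N$ given all trajectories, so $h_i\equiv1/N$.

Exact averaging over directed links can also be restored by changing the protocol, through push-sum \cite{lgl} or the row-stochastic scheme of \cite{lsy}. D3 leaves the protocol and the message length as they are. It costs $2p$ additional local numbers and needs no knowledge of the network. Its limit is the one that D1 would have on an independent network with the same law.

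\subsection{Distributed TD($\lambda$)}

The same threshold governs consensus-based TD($\lambda$), whose local step is $\theta_i'=\theta_i+\alpha(n)[G_i(n)\theta_i+b_i(n)]$. Its mean ODE is $\dot\theta=\tilde G\theta+\tilde b$. In the on-policy case with $\eps<\eps_*$, it converges by (\ref{coer}), and its limit obeys (\ref{bias}). In the example of Theorem~\ref{th:sharp}b it diverges, since $\tilde G>0$.

\subsection{Scope of the Results}

The constant $\eps_*$ is exact for the worst case over chains, features and networks. For lookup tables and $\lambda=0$, Theorems~\ref{th:sharp} and \ref{th:tab} place the threshold of D1 between $\eps_*$ and $(2+o(1))\eps_*$ as $\gamma\to1$. We have not determined that constant. Almost sure divergence is proved for decreasing steps. For constant steps, we prove that the iterates follow an exponentially unstable ODE as $\alpha\to0$.

\section{Conclusion}

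When communication depends on the agents' states, sharing or withholding the auxiliary variable of GTD2($\lambda$) decides how the algorithm fails. Sharing it preserves stability and changes the problem being solved. Keeping it private preserves the solution and can destroy stability. In the on-policy case both effects are controlled by one sharp threshold, which decreases with $\lambda$, and both occur for two tabular agents. Keeping samples out of the communicated variable removes them. The TDC versions of the algorithms and finite-time bounds for D3 remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy, An analysis of temporal-difference learning with function approximation, \emph{IEEE Trans. Autom. Control} 42, 1997.
\bibitem{chelu} V.~Chelu, D.~Borsa, D.~Precup and H.~van Hasselt, Selective credit assignment, arXiv:2202.09699.
\bibitem{gtd} R.~S. Sutton et al., Fast gradient-descent methods for temporal-difference learning with linear function approximation, \emph{Proc. ICML}, 2009.
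\bibitem{yu} H.~Yu, On convergence of some gradient-based temporal-differences algorithms for off-policy learning, arXiv:1712.09652.
\bibitem{lcz} S.~D. Liu, S.~Chen and S.~Zhang, The ODE method for stochastic approximation and reinforcement learning with Markovian noise, \emph{J. Mach. Learn. Res.} 26, 2025.
\bibitem{mclz} V.~Mahadevan, C.~Chen, S.~D. Liu and S.~Zhang, Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning, arXiv:2605.31172.
\bibitem{macua} S.~Valcarcel Macua, J.~Chen, S.~Zazo and A.~H. Sayed, Distributed policy evaluation under multiple behavior strategies, \emph{IEEE Trans. Autom. Control} 60, 2015.
\bibitem{sbs} M.~S. Stankovi\'c, M.~Beko and S.~S. Stankovi\'c, Distributed value function approximation for collaborative multi-agent reinforcement learning, arXiv:2006.10443.
\bibitem{ky} H.~J. Kushner and G.~Yin, Asymptotic properties of distributed and communicating stochastic approximation algorithms, \emph{SIAM J. Control Optim.} 25, 1987.
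\bibitem{sis} M.~S. Stankovi\'c, N.~Ili\'c and S.~S. Stankovi\'c, Distributed stochastic approximation: weak convergence and network design, arXiv:1412.3158.
\bibitem{wai} H.-T. Wai, On the convergence of consensus algorithms with Markovian noise and gradient bias, arXiv:2008.07841.
\bibitem{lgl} Y.~Lin, V.~Gupta and J.~Liu, Finite-time error bounds for distributed linear stochastic approximation, arXiv:2111.12665.
\bibitem{yzl} H.~Yang, S.~Zhao and Y.~Liu, Distributed TD tracking with linear function approximation over directed communication networks, arXiv:2605.04466.
\bibitem{lof} I.~Lobel, A.~Ozdaglar and D.~Feijer, Distributed multi-agent optimization with state-dependent communication, \emph{Math. Program.} 129, 2011.
\bibitem{mbf} G.~Morral, P.~Bianchi and G.~Fort, Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks, arXiv:1410.6956.
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato and J.~Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, \emph{Found. Trends Mach. Learn.} 3, 2011.
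\bibitem{leehu} D.~Lee and J.~Hu, Primal-dual distributed temporal difference learning, arXiv:1805.07918.
\bibitem{gus} K.~Gustafson, Antieigenvalues, \emph{Linear Algebra Appl.} 208/209, 1994.
\bibitem{touri} B.~Touri, \emph{Product of Random Stochastic Matrices and Distributed Averaging}, Springer, 2012.
\bibitem{kour} M.~A. Kouritzin, On the convergence of linear stochastic approximation procedures, \emph{IEEE Trans. Inf. Theory} 42, 1996.
\bibitem{gw} L.~Gy\"orfi and H.~Walk, On the averaged stochastic approximation for linear regression, \emph{SIAM J. Control Optim.} 34, 1996.
\bibitem{kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{lsy} L.~Liang, Y.~Song and K.~Yuan, Decentralized optimization over time-varying row-stochastic digraphs, arXiv:2512.24483.
\end{thebibliography}

\end{document}
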